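# Nash Maps of Full Rank on Compact Convex Sets Become Polynomial After a Change of Variables, with an Application to Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang converted semidefinite programs (SDPs) with a free diagonal into nonlinear programs over an orthant, eliminating variables by explicit rational formulas. For other problems, elimination usually yields only Nash maps, that is, analytic semialgebraic maps. We prove that a Nash map defined near a compact convex set, whose derivative is surjective at one point at least, becomes exactly a polynomial map after an arbitrarily small Nash change of variables. No variables are added, and the critical set may be arbitrarily singular. In particular, every nonconstant Nash objective on a box has the same landscape as a polynomial. The proof rests on a general elimination theorem for polynomial equations. As an application, consider a nondegenerate linear or Nash SDP in $m$ variables whose feasible set is compact and whose strictly feasible set is connected. Its feasible set, boundary included, is the image of an orthant of dimension at most $2m$ under a rational map that creates no spurious local minimizers or second-order stationary points. These are existence results, without degree bounds.

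**Keywords:** transformation, elimination, Nash map, polynomial optimization, semidefinite program.

**AMS subject classification:** 14P20, 14P05, 90C22, 90C30.

## 1 Introduction

This paper asks when a smooth reformulation of an optimization problem can be written with polynomial formulas and no additional variables.

The question comes from the work of Burer, Monteiro and Zhang [6] on constraints $Z+H(y)\succeq0$ in which the diagonal of $Z$ is free. They introduce a squared slack, $Z+H(y)=LL^T$, and use these equations to eliminate $Z$ and part of $L$. The equations happen to be triangular, so for polynomial $H$ the eliminated variables are rational functions of the others. For a general SDP this structure is missing, and nonlinear constraints remain [6, Section 6].

Regular polynomial equations can always be solved locally by the implicit function theorem, but the solution is only a Nash map. Conversely, Artin and Mazur [2] showed that every Nash map becomes polynomial if new variables and equality constraints are allowed. Thus one seems forced to choose between few variables and explicit formulas. The same gap appears in real algebraic geometry, where the published theory of Nash parametrizations [7, 10] is much more complete than that of polynomial ones [11].

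We show that on compact convex sets there is no such gap. If $F$ is a Nash map whose derivative is somewhere surjective, then $F\circ h$ is a polynomial map for some Nash diffeomorphism $h$ arbitrarily close to the identity (Theorem 2.1). Approximating $F$ by a polynomial would not achieve this. Approximation generally destroys degenerate and nonisolated critical points, which are typical of squared-slack and low-rank formulations.

Equivalence with a polynomial is a classical question, studied by Thom [17] among others. Finite determinacy answers it for germs with finite Milnor number [18]. Shiota [16] proved global results under hypotheses that include finitely many critical points of finite Milnor number. For arbitrary singularities, the closest results we know are local. Bochnak and Kucharz [5] algebraize germs of Nash sets. Bilski, Parusiński and Rond [3] make analytic function germs polynomial by a homeomorphism, and Whitney [19] had shown that an analytic change of variables does not suffice for that class. Theorem 2.1 concerns Nash maps on a whole compact convex set, allows arbitrary singularities, and gives an analytic change of variables.

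The proof borrows several ideas. Its local algebraic step is that of Gabber's presentation lemma [8]. Removing unwanted complex points from a real projection by polynomial approximation goes back to Akbulut and King [1]. The final correction is a form of Tougeron's implicit function theorem [18]. Our addition is to clear a half-infinite column first, so that two shears can then send all remaining defects to infinity.

Section 2 states the main theorem and gives examples. Section 3 proves the elimination theorem, and Section 4 deduces the main theorem from it. Section 5 treats compact nondegenerate SDPs, with no free-diagonal assumption. Section 6 discusses limitations.

### 1.1 Preliminary notation

A *Nash map* on an open semialgebraic set is an analytic map with semialgebraic graph. Equivalently, its components are analytic and algebraic. Nash maps are closed under composition and differentiation, and satisfy the inverse function theorem. A quotient of Nash functions is Nash whenever it extends analytically [4, Chapter 8].

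For a compact set $M\subset\mathbb R^q$, we write $\|f\|_{k,M}$ for the largest absolute value on $M$ of a partial derivative of $f$ of order at most $k$. By the Weierstrass theorem, polynomials approximate in this norm every function that is smooth near $M$.

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $A\bullet B=\operatorname{tr}(A^TB)$, and $\mathbb R^N_{++}$ for the open positive orthant.

## 2 The Problem Class and Examples

Let $U\subset\mathbb R^N$ be open, convex and semialgebraic. A Nash map $F:U\to\mathbb R^d$ has *full rank* if $DF(a)$ has rank $d$ for at least one $a\in U$. For $d=1$, this only means that $F$ is not constant.

**Theorem 2.1** *Let $F:U\to\mathbb R^d$ be a Nash map of full rank, and let $K\subset U$ be compact and convex. For every $k\ge1$ and $\varepsilon>0$, there are a Nash diffeomorphism $h$ between open neighborhoods of $K$ and a polynomial map $G:\mathbb R^N\to\mathbb R^d$ such that*
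$$F\circ h=G\ \text{ on the domain of }h,\qquad \|h-\mathrm{id}\|_{k,K}<\varepsilon .$$

**Proof.** See Section 4. ∎

**Example 2.2** *Reduced objectives.* Nash functions include Cholesky factors and square roots of positive definite matrices, simple eigenvalues, normalized vectors, and smooth solution branches of regular polynomial systems. Let $f$ be a nonconstant Nash objective built from these on a neighborhood of a box. Then $f\circ h$ is a polynomial in the same number of variables. The map $h$ matches their values, local minimizers, critical points, and Hessian inertias at critical points.

**Example 2.3** *Constrained problems.* Suppose that $g_0,\dots,g_p$ are Nash on $U$ and that their gradients are independent at one point. Take $F=(g_0,\dots,g_p)$. Near $K$, the problem $\min\{g_0:g_1\ge0,\dots,g_p\ge0\}$ becomes a polynomial program with $N$ variables and $p$ constraints. No constraint qualification is needed at its solutions.

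**Example 2.4** *Three hypotheses that cannot be dropped.*

- Full rank: the map $x\mapsto(x,\sqrt{1-x^2})$ has no polynomial reparametrization, since real polynomials with $p^2+q^2=1$ are constant.
- Compactness: no diffeomorphism of $\mathbb R^N$ turns a bounded nonconstant function into a polynomial.
- Algebraicity: the theorem fails for analytic functions, even locally, by Whitney's example [19].

## 3 The Elimination Scheme

In this section we start from polynomial equations in $q$ variables whose solution set has dimension less than $N$. Under an embedding hypothesis, we construct $N$ new variables in which all the old ones are polynomials, modulo the equations.

### 3.1 Further notation

Let $\mathfrak a\subset\mathbb R[z]$, $z=(z_1,\dots,z_q)$, be an ideal, not necessarily radical. Put $C=\mathbb R[z]/\mathfrak a$, and let $X\subset\mathbb C^q$ be the zero set of $\mathfrak a$. For a real point $z\in X$, let
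$$T_z=\{\xi\in\mathbb R^q: Dp(z)\xi=0\text{ for all }p\in\mathfrak a\}.$$
A subset of $\mathbb C^q$, or a real function on such a subset, is *symmetric* if it is invariant under complex conjugation. We use two standard facts.

- A real polynomial map $\ell$ is *finite* on $X$ if $C$ is a finitely generated $\mathbb R[\ell]$-module. Then $\ell|_X$ is proper, has finite fibers, and maps algebraic sets to algebraic sets. If $\dim X\le p$, a generic real linear map to $\mathbb C^p$ is finite on $X$, by Noether normalization.
- A compact set $E\subset\mathbb C^q$ is *polynomially convex* if each $\zeta\notin E$ admits a polynomial $\beta$ with $\max_E|\beta|<1=\beta(\zeta)$. A compact subset of $\mathbb R^q$ is polynomially convex. It therefore has arbitrarily small compact, symmetric, polynomially convex neighborhoods in $\mathbb C^q$ [12, Section 2.7].

### 3.2 The main ideas

Project $X$ to $\mathbb C^N$, with coordinates $(u,s,t)$, where $u$ has $N-2$ components. The old variables can be recovered from the new ones except over a defect set $W$, where, for instance, two sheets of $X$ meet. We remove $W$ in three moves.

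1. Increase $t$ on the unwanted sheets, so that $W$ misses a real column that contains the region of interest and extends to $t=-\infty$.
2. Shear $t$ by a function of $(u,s)$, so that the projection of $W$ along $s$ misses the projection of that region. Only one denominator $r(u,t)$ is then needed.
3. Replace $s$ by $s-1/r$. This sends the zeros of $r$ on $X$ to infinity and makes $1/r$ a polynomial in the new variables.

The first two moves rely on a simple observation. A complex number outside the half-line $(-\infty,1]$ stays outside it when a nonnegative number is added.

### 3.3 The elimination theorem

**Theorem 3.1** *Let $N\ge2$. Let $M\subset\mathbb R^q$ be a compact smooth submanifold, possibly with boundary, and let $e:\mathbb R^q\to\mathbb R^N$ be a linear map that embeds $M$. Suppose that $Z=X\cap M$ is nonempty and that:*

*(A1) $\dim X\le N-1$, and every minimal prime of $\mathfrak a$ has a zero in $Z$;*

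*(A2) $Z$ is open in $X\cap\mathbb R^q$;*

*(A3) $e$ is injective on $T_z$ for every $z\in Z$.*

*Then, for every $k\ge1$ and $\varepsilon>0$, there are $r\in\mathbb R[z]$ without zeros on $M$ and $\psi\in\mathbb R[z,1/r]^N$ such that:*

*(a) $\psi$ embeds $M$, and $\|\psi-e\|_{k,M}<\varepsilon$;*

*(b) for every $f\in\mathbb R[z,1/r]$, some polynomial $G$ satisfies $f-G\circ\psi\in\mathfrak a\,\mathbb R[z,1/r]$;*

*(c) for every $x\in M\setminus Z$, some polynomial $P$ satisfies $P\circ\psi\in\mathfrak a\,\mathbb R[z,1/r]$ and $P(\psi(x))\neq0$.*

**Proof.** See Section 3.4. ∎

We record a by-product that is not used later. It concerns the approximation problem of Nash [14]. Akbulut and King [1] obtained the conclusion in $\mathbb R^{N+1}$, or in $\mathbb R^N$ with additional singular points allowed. We make no priority claim for this corollary.

**Corollary 3.2** *Let $M_0\subset\mathbb R^N$, $N\ge2$, be a compact smooth submanifold without boundary and of positive codimension. Its inclusion can be approximated in every $C^k$ norm by embeddings whose images are nonsingular algebraic subsets of $\mathbb R^N$.*

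**Proof.** By the Nash–Tognoli theorem [4, Section 14.1], there is a diffeomorphism from a nonsingular real algebraic set $M$ onto $M_0$. Approximate it by a polynomial map and replace $M$ by the graph of that map. The approximation is now the restriction of a linear map $e$.

Theorem 3.1 applies to the ideal of $M$, with $Z=M$. By (b), the homomorphism $\mathbb R[w_1,\dots,w_N]\to C[1/r]$ defined by $\psi$ is onto. The real zeros of its kernel thus correspond to the real points of $C[1/r]$, which are the points of $M$. Hence $\psi(M)$ is algebraic and biregularly isomorphic to $M$. ∎

### 3.4 Proofs and technical results

**Lemma 3.3** *Let $M\subset\mathbb R^q$ be compact, let $\pi:\mathbb C^q\to\mathbb C^p$ be linear with real coefficients, and let $B\subset\mathbb R^p$ be a compact box containing $\pi(M)$. Let $T\subset\pi^{-1}(B)$ be compact and symmetric, with $\pi|_T$ having finite fibers. Let $E$ be a compact, symmetric, polynomially convex neighborhood of $M$. Suppose that $\gamma:T\to\mathbb R$ is continuous, symmetric and zero on $T\cap E$. Then, for all $k$ and $\eta>0$, there is $b\in\mathbb R[z]$ with*
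$$|b-\gamma|<\eta\ \text{ on }T,\qquad |b|<\eta\ \text{ on }E\cap\pi^{-1}(B),\qquad \|b\|_{k,M}<\eta. \tag{1}$$

**Proof.** Let $\theta(w)=3w^2-2w^3$. We have $|\theta(w)|\le\frac78|w|$ for $|w|\le\frac14$, and $\theta(1-w)=1-\theta(w)$. So the iterates $\theta_n$ converge uniformly to $0$ and to $1$ on the discs of radius $\frac14$ about those points.

Fix $u\in B$, and let $\zeta_1,\dots,\zeta_l$ be the points of $T\cap\pi^{-1}(u)$ outside $E$. Multiplying interpolation polynomials by high powers of the polynomials $\beta$ of Section 3.1 gives polynomials $\varphi_i$ with
$$\varphi_i(\zeta_j)=\delta_{ij},\qquad |\varphi_i|<\tfrac14\ \text{ on }E.$$
Put $b_{u,n}=\sum_i\gamma(\zeta_i)\,\theta_n\circ\varphi_i$. As $n\to\infty$, this tends to zero uniformly on $E$. It also tends to $\gamma(\zeta)$ uniformly on a fixed neighborhood of each $\zeta\in T\cap\pi^{-1}(u)$, including those in $E$. Since $T$ is compact, $u$ has a neighborhood $B_u$, independent of $n$, such that $|b_{u,n}-\gamma|<\eta/2$ on $T\cap\pi^{-1}(B_u)$ for all large $n$.

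Choose a smooth partition of unity $\lambda_j$ on $B$ subordinate to finitely many sets $B_{u_j}$. For large $n$, the function $\sum_j(\lambda_j\circ\pi)\,b_{u_j,n}$ satisfies (1). The last inequality follows from Cauchy's estimates on $E$.

Fix such an $n$, and replace each $\lambda_j$ by a polynomial close to it in $\|\cdot\|_{k,B}$. The strict inequalities persist. Finally, take the real parts of the coefficients. By symmetry, this also preserves (1). ∎

**Proof of Theorem 3.1.** After scaling, $e(M)\subset(-1,1)^N$. The unit vectors of the spaces $T_z$, $z\in Z$, form a compact family. Hence every map $\ell$ with $\|\ell-e\|_{1,M}$ small embeds $M$ in $(-1,1)^N$ and has $D\ell(z)$ injective on each $T_z$. We modify $e$ finitely many times. Each modification is taken small enough to retain these properties and to give (a).

Write $e=(e',e_N)$. After a small change, $e'$ is finite on $X$. Put
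$$B=[-2,2]^{N-1},\qquad I=(-\infty,1].$$

*Step 1: clearing a column.* There are $c>0$ and an open neighborhood $O$ of $Z$ in $X$ such that $O\cap\mathbb R^q=Z$ and
$$|e(\zeta)-e(\bar\zeta)|\ge c\,|\zeta-\bar\zeta|\qquad(\zeta\in O). \tag{2}$$
The first property comes from (A2). If (2) failed, there would be nonreal $\zeta_j\in X$ tending to some $z\in Z$, with $\operatorname{Im}\zeta_j/|\operatorname{Im}\zeta_j|\to\xi$ and $e(\xi)=0$. Since $p(\zeta_j)-p(\bar\zeta_j)=0$ for $p\in\mathfrak a$, we would have $\xi\in T_z$, contrary to (A3).

The set $T=\{\zeta\in X:e'(\zeta)\in B\}$ is compact. Let
$$T_0=\{\zeta\in T\setminus Z:e_N(\zeta)\in I\}.$$
By (2), a point of $O$ at which $e$ is real belongs to $Z$. So $T_0=\{\zeta\in T\setminus O:e_N(\zeta)\in I\}$, which is compact and disjoint from $M$.

Choose $E$ as in Lemma 3.3, disjoint from $T_0$. Choose a continuous symmetric $\gamma\ge0$ on $T$ that vanishes on $T\cap E$ and exceeds $1+\max_T|e_N|$ on $T_0$. Then
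$$e_N+\gamma\notin I\quad\text{on }T\setminus Z. \tag{3}$$
Fix $\tau>0$ such that $E$ contains the $2\tau$-neighborhood of $M$, and $O$ contains the $\tau$-neighborhood of $Z$ in $X$. Take $b$ from Lemma 3.3 with $\pi=e'$, and put $\ell=(e',e_N+b)$. We claim that, for small $\eta$,
$$X\cap\ell^{-1}(B\times I)=Z. \tag{4}$$

The points of $T$ at distance at least $\tau$ from $Z$ form a compact set. They are excluded by (1) and (3). Now let $\zeta\in T$ be closer to $Z$. The segment from $\zeta$ to $\bar\zeta$ lies in one fiber of $e'$, and the ball of radius $\tau$ about each of its points lies in $E$. Cauchy's estimate in that fiber gives $|b(\zeta)-b(\bar\zeta)|\le(\eta/\tau)|\zeta-\bar\zeta|$. With (2), we obtain
$$|\ell_N(\zeta)-\ell_N(\bar\zeta)|\ge(c-\eta/\tau)\,|\zeta-\bar\zeta|.$$
If $\eta<c\tau$ and $\ell_N(\zeta)$ is real, then $\zeta$ is real and so lies in $Z$. This proves (4).

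*Step 2: the defect set.* Let $A=\mathbb R[w_1,\dots,w_N]$ act on $C$ through $\ell$. Then $C$ is a finitely generated $A$-module. Let $\bar A$ and $\mathfrak k$ be the image and kernel of $A\to C$. The zero set of $\mathfrak k$ is $Y=\ell(X)$, and $\mathfrak k$ contains a polynomial monic in $w_N$. By (4) and the injectivity of $\ell$ on $M$,
$$\ell(M\setminus Z)\cap Y=\emptyset. \tag{5}$$
Let $\mathfrak b\supset\mathfrak k$ be the annihilator of the $A$-module $C/\bar A$, and let $W\subset Y$ be its complex zero set. We claim that
$$W\cap(B\times I)=\emptyset,\qquad \dim W\le N-2. \tag{6}$$

Let $\mathfrak n\subset A$ be the maximal ideal of a point $w\in B\times I$. The algebra $C/\mathfrak nC$ is finite-dimensional, and its complex points are the points of $X$ over $w$. By (4), either there are none, or there is exactly one, a point $z\in Z$.

In the first case the algebra is zero. In the second it is local, with residue field $\mathbb R$. Its maximal ideal $\mathfrak m$ has $\mathfrak m/\mathfrak m^2$ dual to $T_z\cap\ker D\ell(z)=\{0\}$, so the algebra is $\mathbb R$. In both cases $C=\bar A+\mathfrak nC$. Nakayama's lemma gives an element of $\mathfrak b$ outside $\mathfrak n$, so $w\notin W$.

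By (A1), each component of $Y$ that is irreducible over $\mathbb R$ contains a point of $\ell(Z)$. No such component lies in $W$. This proves (6).

*Step 3: clearing a projection.* Write $w=(u,s,t)$. In this step we compose $\ell$ with real polynomial automorphisms of $\mathbb C^N$. These leave $\bar A$ unchanged, carry $Y$ and $W$ along, and preserve (5).

Since $\mathfrak k$ contains a polynomial monic in $t$, the projection $(u,s)$ is finite on $W$. Its image $W'$ has dimension at most $N-2$, so it lies in a hypersurface defined over $\mathbb R$. Replace $u$ by $u+sa$, for a small generic real vector $a$. The equation of that hypersurface then has a constant leading coefficient in $s$. Hence $u$ is finite on $W'$ and on $W$. By (6), $W$ still misses $B_1\times I$, where $B_1=[-1,1]^{N-1}$.

Consider the compact set
$$\widetilde T=\{(u,s,t)\in W:u\in[-1,1]^{N-2}\}.$$
Let $T'$ be its projection to $(u,s)$, and let $T'_0$ be the projection of $\widetilde T\cap\{t\in I\}$. The set $T'_0$ is compact and disjoint from $B_1$.

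Choose a compact, symmetric, polynomially convex neighborhood $E'$ of $B_1$ that misses $T'_0$. Choose a continuous symmetric $\gamma'\ge0$ on $T'$ that vanishes on $T'\cap E'$ and exceeds $1+\max_{\widetilde T}|t|$ on $T'_0$. Then $t+\gamma'(u,s)\notin I$ on $\widetilde T$.

Apply Lemma 3.3 with $B_1$ in place of $M$ and with $\pi(u,s)=u$. It gives a real polynomial $b'(u,s)$, with $\|b'\|_{k,B_1}$ as small as we wish, such that $t+b'\notin I$ on $\widetilde T$. Replace $t$ by $t+b'$.

The ideal $\mathfrak k$ still contains a polynomial $P_0$ monic in $t$. Take $\mu>\deg_sP_0$, and replace $t$ by $t+\epsilon s^\mu$, with $\epsilon>0$ so small that $t\notin I$ still holds on $\widetilde T$. The polynomial $P_0(u,s,t-\epsilon s^\mu)$ has a constant leading coefficient in $s$. In the resulting coordinates:

(i) $W$ has no point with $u\in[-1,1]^{N-2}$ and $t\in I$, whatever the complex value of $s$;

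(ii) $\mathfrak k$ contains a polynomial $P_1=s^\nu+\sum_{i=1}^\nu a_i(u,t)s^{\nu-i}$ with $\nu\ge1$.

*Step 4: removing the denominator.* Since $u$ is finite on $W$, the projection of $W$ to $(u,t)$ is an algebraic set defined over $\mathbb R$. By (i), it misses $[-1,1]^{N-1}$. The sum of the squares of its real defining equations therefore vanishes on $W$ and has no zero on that box. By the Nullstellensatz, a power $r_0(u,t)$ of this sum belongs to $\mathfrak b$. Define
$$r=r_0\circ\ell,\qquad s'=s-1/r_0,\qquad \psi=(u,s',t)\circ\ell.$$
Then $r$ has no zero on $M$. Multiplying $r_0$ by a large constant gives (a).

Because $r_0\in\mathfrak b$, we have $C[1/r]=\bar A[1/r]$. Moreover,
$$r_0^\nu P_1=(1+r_0s')^\nu+\sum_{i=1}^\nu a_ir_0^i(1+r_0s')^{\nu-i}=1-r_0\,Q(u,s',t)$$
for a polynomial $Q$. Since $P_1\in\mathfrak k$, it follows that $1/r=Q\circ\psi$ in $C[1/r]$. So $s=s'+1/r_0$ is also a polynomial in $\psi$ there. The components of $\psi$ thus generate $C[1/r]$, which is (b).

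Finally, let $x\in M\setminus Z$. By (5), some $p\in\mathfrak k$ has $p(\ell(x))\ne0$. The polynomial $P=r_0^{\deg p}\,p(u,s'+1/r_0,t)$ satisfies (c). ∎

## 4 Reduction to Polynomial Programming

We now prove Theorem 2.1. We apply the elimination theorem to a thickened hypersurface containing the critical points of $F$, and then absorb the remaining error into the change of variables.

Order the variables so that the first $d$ columns of $DF$ form a matrix $J$ that is invertible at some $a\in U$. Put $\Delta=\det J$. Fix a compact convex set $K_1\subset U$ containing $K$ in its interior.

**Lemma 4.1** *For every $\eta>0$, there are a Nash embedding $\Theta$ of a neighborhood of $K_1$ into $\mathbb R^N$, a polynomial map $G$, and a Nash map $v$ near $K_1$ such that*
$$G\circ\Theta=F+\Delta^2v,\qquad \|v\|_{1,K_1}<\eta. \tag{7}$$

**Proof.** It suffices to obtain the identity in (7), together with polynomials $P_j$ such that
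$$P_j\circ\Theta=\Delta^2c_j,\quad\text{where the Nash functions }c_j\text{ have no common zero on }K_1. \tag{8}$$
Indeed, we then have $v=\sum_jc_jv_j$ with $v_j=c_jv/\sum_ic_i^2$. Approximate $v_j\circ\Theta^{-1}$ by polynomial maps $p_j$ in $\|\cdot\|_{1,\Theta(K_1)}$. Replacing $G$ by $G-\sum_jP_jp_j$ makes $v$ as small as required.

If $\Delta$ has no zero on $K_1$, take $\Theta=\mathrm{id}$, $G=0$ and $P_1=1$. If $N=1$, take $\Theta=\mathrm{id}$, let $P_1$ have the same zeros and multiplicities as $\Delta^2$ on $K_1$, and obtain $G$ by Hermite interpolation. Assume from now on that neither case occurs.

*Making the zero set compact.* Choose a compact convex set $K_2\subset U$ with $K_1$ in its interior. Let $\chi:\mathbb R^N\to[0,1]$ be smooth, equal to one near $K_2$, and compactly supported in $U$. Let $M_0$ be a closed ball containing the support of $\chi$ in its interior, and let $\Omega\supset M_0$ be an open ball.

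The map $x\mapsto a+\chi(x)(x-a)$ takes values in a compact subset of $U$. It is the identity near $K_2$ and equals $a$ outside the support of $\chi$. A polynomial map $\sigma$ that is sufficiently $C^1$-close to it on $\overline\Omega$ has these properties:

- $\sigma(\Omega)\subset U$;
- $\sigma$ embeds $K_2$, and $K_1\subset\sigma(\operatorname{int}K_2)$;
- all zeros of $\delta=(\Delta\circ\sigma)^2$ in $\Omega$ lie in the interior of $M_0$.

*Adding variables.* We use the Artin–Mazur theorem [4, Theorem 8.4.4] in the following form. There are a nonsingular irreducible algebraic set $V\subset\mathbb R^q$ of dimension $N$, a Nash diffeomorphism $\iota$ from $\Omega$ onto an open subset of $V$, and a linear map $e$ with $e\circ\iota=\mathrm{id}$, such that $F\circ\sigma$ and $\delta$ are polynomials in $\iota$. Put
$$M=\iota(M_0),\qquad \mathfrak a=\{p\in\mathbb R[z]:(p\circ\iota)/\delta^2\text{ extends analytically to }\Omega\}.$$
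This ideal contains the prime ideal of $V$ and a polynomial representing $\delta^2\not\equiv0$. Hence $\dim X\le N-1$, $X\cap\mathbb R^q\subset V$, and $T_z$ lies in the tangent space of $V$. Also
$$Z=X\cap\iota(\Omega)=\iota(\delta^{-1}(0))\ne\emptyset.$$
This gives (A2) and (A3).

Suppose a minimal prime of $\mathfrak a$ had no zero in $Z$. The sum $g$ of the squares of its generators would be a zero divisor modulo $\mathfrak a$ and would have no zero on $Z$. But for such a $g$, the definition of $\mathfrak a$ shows that $gp\in\mathfrak a$ implies $p\in\mathfrak a$. This contradiction gives (A1).

*Eliminating them.* Take $\psi$ from Theorem 3.1, and define
$$\Theta=\psi\circ\iota\circ(\sigma|_{\operatorname{int}K_2})^{-1}.$$
Near $K_1$, every element of $\mathfrak a\,\mathbb R[z,1/r]$ pulls back to $\Delta^4$ times a Nash function. Part (b), applied to the components of $F\circ\sigma$, gives the identity in (7).

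Applied to $\delta$, part (b) gives a polynomial $P_1$ with $P_1\circ\Theta=\Delta^2(1+\Delta^2v_0)$, where $v_0$ is Nash. Thus $c_1\ne0$ wherever $\Delta=0$. At every other point of $K_1$, part (c) supplies a polynomial $P_j$ with $c_j\ne0$. Compactness gives (8). ∎

**Proof of Theorem 2.1.** For $\xi\in\mathbb R^d$, let $\omega(x,\xi)=(\operatorname{adj}J(x)\,\xi,\,0)\in\mathbb R^N$. Then $DF(x)\,\omega=\Delta(x)\xi$. Taylor's formula gives
$$F(x+\Delta\omega)=F(x)+\Delta^2\,\Xi(x,\xi), \tag{9}$$
where
$$\Xi(x,\xi)=\xi+\int_0^1(1-\lambda)\,D^2F(x+\lambda\Delta\omega)[\omega,\omega]\,d\lambda.$$
The map $\Xi$ is analytic near $K_1\times\{0\}$, and it is Nash by (9). Since $\Xi(x,\xi)=\xi+O(|\xi|^2)$, the equation $\Xi(x,\xi)=v$ has a Nash solution $\xi(x,v)$ near $K_1\times\{0\}$, with $\xi(x,0)=0$. This solution depends only on $F$.

Now take $\Theta$, $G$ and $v$ from Lemma 4.1, and put
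$$\kappa(x)=x+\Delta(x)\,\omega\big(x,\xi(x,v(x))\big).$$
By (7) and (9), $F\circ\kappa=G\circ\Theta$. For small $\eta$, the map $\kappa$ is $C^1$-close to the identity on the convex set $K_1$. It is therefore an embedding whose image contains a neighborhood of $K$. On that neighborhood, $F=G\circ\Theta_1$, where $\Theta_1=\Theta\circ\kappa^{-1}$ is a Nash embedding.

Let $p$ be a polynomial map that is $C^k$-close to $\Theta_1$ on a compact convex neighborhood of $K$, and put $h=\Theta_1^{-1}\circ p$. Then $h$ is as $C^k$-close to the identity as we wish. In particular, it is a Nash diffeomorphism between neighborhoods of $K$. Finally, $F\circ h=G\circ p$ is a polynomial map. ∎

## 5 Transforming a Nondegenerate SDP

We return to the problem
$$\min\{g(y):y\in\mathcal F\},\qquad \mathcal F=\{y\in\mathbb R^m:H(y)\succeq0\}, \tag{10}$$
where $m\ge1$ and $H:\mathbb R^m\to\mathcal S^n$ is Nash, for instance affine or polynomial. Put $\mathcal F^\circ=\{y:H(y)\succ0\}$.

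The constraint is *nondegenerate* [15] if, for all $y\in\mathcal F$ and $\Lambda\in\mathcal S^n$,
$$\Lambda H(y)=0\ \text{ and }\ DH(y)^*\Lambda=0\quad\Longrightarrow\quad\Lambda=0.$$
A point $y\in\mathcal F$ is a *KKT point* if $\nabla g(y)=DH(y)^*\Lambda$ for some $\Lambda\succeq0$ with $\Lambda H(y)=0$. A *second-order stationary point* of a function on a manifold has zero gradient and positive semidefinite Hessian.

### 5.1 The nonlinear programming formulation

**Theorem 5.1** *Suppose that the constraint is nondegenerate, that $\mathcal F$ is nonempty and compact, and that $\mathcal F^\circ$ is connected. Let $\rho$ be the largest corank of $H$ on $\mathcal F$, and put $N=m+\rho(\rho-1)/2+1$. Then $N\le2m$, and there is a rational map $\Phi$ without poles on $\mathbb R^N_{++}$ such that $\Phi(\mathbb R^N_{++})=\mathcal F$. Moreover, for every $C^2$ function $g$:*

*(a) $x$ is a local minimizer of $g\circ\Phi$ if and only if $\Phi(x)$ is a local minimizer of (10);*

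*(b) if $x$ is a second-order stationary point of $g\circ\Phi$, then $\Phi(x)$ is a KKT point of (10).*

The map $\Phi$ does not depend on $g$, and the bound $2m$ does not depend on $n$. The optimal value is attained inside the orthant. If $H$ is affine and $g$ is convex, every second-order stationary point of $g\circ\Phi$ is a global minimizer.

### 5.2 Proofs

The following properties of a square slack factor are essentially known [9, 13]. We include the short proof.

**Lemma 5.2** *Let $\Sigma$ be a nondegenerate Nash map from an open semialgebraic subset of $\mathbb R^m$ to $\mathcal S^p$. Then*
$$V(\Sigma)=\{(y,R):R\in\mathbb R^{p\times p},\ \Sigma(y)=RR^T\}$$
*is a Nash manifold of dimension $m+p(p-1)/2$. Its projection onto $\{y:\Sigma(y)\succeq0\}$ is open and sends second-order stationary points of $g(y)$ to KKT points.*

**Proof.** A matrix $\Lambda$ orthogonal to the range of the linearized equations satisfies $D\Sigma^*\Lambda=0$ and $\Lambda R=0$. Nondegeneracy gives $\Lambda=0$, which proves the first assertion.

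Write $R=\Sigma(y)^{1/2}O$ with $O$ orthogonal. Then $y'\mapsto(y',\Sigma(y')^{1/2}O)$ is a continuous section through $(y,R)$. This proves openness.

At a stationary point, some multiplier satisfies $\nabla g=D\Sigma^*\Lambda$ and $\Lambda R=0$. Let $0\ne u\in\ker R^T$. Since $R$ is square, there is a unit vector $w\in\ker R$. The direction $(0,uw^T)$ is tangent to $V(\Sigma)$, and the Hessian of the Lagrangian $g-\Lambda\bullet(\Sigma-RR^T)$ in that direction is $2u^T\Lambda u$. At a second-order stationary point this is nonnegative. Together with $\Lambda R=0$, it gives $\Lambda\succeq0$. ∎

**Proof of Theorem 5.1.** Compactness gives $\rho\ge1$. At a point of corank $\rho$, the matrices with $\Lambda H=0$ form a space of dimension $\rho(\rho+1)/2$, which $DH^*$ injects into $\mathbb R^m$. Hence $N\le2m-\rho+1\le2m$.

Nondegeneracy also provides, at each $y\in\mathcal F$, a direction in which the derivative of $H$ is positive definite on $\ker H(y)$. So $\mathcal F^\circ$ is dense in $\mathcal F$.

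*Local models.* Let $V=V(H)$, a compact Nash manifold. For an index set $\alpha$ of size $n-\rho$, with complement $\beta$, let $\Sigma_\alpha\in\mathcal S^\rho$ be the Schur complement of $H_{\alpha\alpha}$ on the open set $\{H_{\alpha\alpha}\succ0\}$. These open sets cover $\mathcal F$.

Order the indices as $(\alpha,\beta)$, and put $\Gamma=\begin{bmatrix}-H_{\alpha\alpha}^{-1}H_{\alpha\beta}\\ I_\rho\end{bmatrix}$. Then
$$H\Gamma=\begin{bmatrix}0\\ \Sigma_\alpha\end{bmatrix},\qquad D\Sigma_\alpha=\Gamma^T(DH)\Gamma.$$
The substitution $\Lambda=\Gamma\Lambda_0\Gamma^T$ shows that $\Sigma_\alpha$ is nondegenerate and that its KKT points are KKT points of (10). Thus $V_\alpha=V(\Sigma_\alpha)$ is a manifold of dimension $N-1$.

Let $L$ be the Cholesky factor of $H_{\alpha\alpha}$. We embed $V_\alpha$ in $V$ by
$$(y,R)\mapsto\left(y,\begin{bmatrix}L&0\\H_{\beta\alpha}L^{-T}&R\end{bmatrix}\right). \tag{11}$$
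This embedding has a smooth local left inverse that preserves $y$. To construct it, let $(y,\widehat R)\in V$ be near the image of (11), and let $\widehat R_\alpha$ consist of its rows in $\alpha$. The rows of $L^{-1}\widehat R_\alpha$ are orthonormal. Complete them to an orthogonal matrix $O$ by applying Gram–Schmidt to the last $\rho$ coordinate vectors. Then take the lower right block of $\widehat RO^T$.

*Good maps.* Call a smooth map $j$ from a closed box to $V$ *good* if one of the following holds at each point $x$:

- $y\circ j$ is a submersion at $x$, with value in $\mathcal F^\circ$;
- for some $\alpha$, there is a smooth $y$-preserving map $p$ from a neighborhood of $j(x)$ to $V_\alpha$ such that $p\circ j$ is a submersion at $x$.

By compactness, small $C^1$ perturbations of a good map are good. By Lemma 5.2, if $j$ is good, then $y\circ j$ maps the interior of the box openly into $\mathcal F$ and has properties (a) and (b) there.

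Let $Q=[-1,1]^{N-1}$. Coordinate cubes in the manifolds $V_\alpha$, followed by (11), give good maps $c_1,\dots,c_l:Q\to V$ such that the sets $y(c_i(\operatorname{int}Q))$ cover $\mathcal F$.

*Joining the charts.* Choose $x_i\in\operatorname{int}Q$ with $y_i=y(c_i(x_i))\in\mathcal F^\circ$. The derivative $A_i$ of $y\circ c_i$ at $x_i$ has rank $m$. If $A_i$ is square, reflect $Q$ so that $\det A_i>0$. After multiplying the slack factor on the right by a reflection if necessary, we may also assume that its determinant at $x_i$ is positive.

Deform $c_i$ through the good maps $x\mapsto c_i(x_i+\lambda(x-x_i))$, with $\lambda$ decreasing from $1$ to a small $\lambda_0>0$. The image now lies in
$$\{(y,\widehat R)\in V:\det\widehat R>0\}\cong\mathcal F^\circ\times SO(n).$$
In this set, a map is good as soon as its first component is a submersion. Contract the second component to the identity matrix. Deform the first component linearly to $x\mapsto y_i+\lambda_0A_ix$. For small $\lambda_0$, all these maps are good.

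The points $y_i$ can be joined in $\mathcal F^\circ$, and the matrices $A_i$ can be joined through matrices of rank $m$. So, for small $\lambda_0$, these affine maps can also be joined through good maps.

Concatenate the deformations, making each stationary near its ends. We obtain a good map $j:[-1,1]\times Q\to V$ that has $c_1,\dots,c_l$ among its interior slices. Hence $y\circ j$ maps $(-1,1)^N$ onto $\mathcal F$.

This surjectivity survives small $C^1$ perturbations of $j$. Indeed, a perturbed submersion still covers a fixed neighborhood of its original value, the projections $V_\alpha\to\mathcal F$ are open, and $\mathcal F$ is compact.

*Making the map rational.* The manifold $V$ has a Nash tubular retraction [4, Corollary 8.9.5]. Composing it with a polynomial approximation of $j$ gives a Nash map $j'$ into $V$ that is defined near the cube and is $C^1$-close to $j$. The map $y\circ j'$ has full rank.

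By Theorem 2.1, $G=y\circ j'\circ h$ is polynomial for some $h$ arbitrarily $C^1$-close to the identity. The map $j'\circ h$ is still good, and $G$ still maps the open cube onto $\mathcal F$. Finally, set
$$\Phi(x)=G\Big(\frac{x_1-1}{x_1+1},\dots,\frac{x_N-1}{x_N+1}\Big).$$
The inner map is a diffeomorphism from $\mathbb R^N_{++}$ onto the open cube, so $\Phi$ has all the stated properties. ∎

## 6 Final Remarks

Theorem 2.1 is a transfer principle. Suppose that a full-rank Nash map on a compact convex set has a property that survives small changes of variables. Then a polynomial map in the same number of variables has that property. A transformation can therefore be designed using square roots and implicit functions, as in Section 5, and made polynomial afterwards.

The results do not provide a practical algorithm. We prove no bound on the degrees or coefficients of $G$ and $\Phi$. The map of [6] is injective and costs about one Cholesky factorization to evaluate. The map of Theorem 5.1 reaches the boundary and needs no free diagonal, but it is neither injective nor proper. A descent method applied to $g\circ\Phi$ may therefore leave every compact subset of the orthant.

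We leave two questions open. One is whether $\Phi$ can be chosen, for linear SDPs, to be computable with polynomially many arithmetic operations. The other is whether convexity of the domain can be removed from Theorem 2.1.

## References

[1] S. Akbulut and H. King. On approximating submanifolds by algebraic sets and a solution to the Nash conjecture. *Inventiones Mathematicae*, 107:87–98, 1992.

[2] M. Artin and B. Mazur. On periodic points. *Annals of Mathematics*, 81:82–99, 1965.

[3] M. Bilski, A. Parusiński, and G. Rond. Local topological algebraicity of analytic function germs. *Journal of Algebraic Geometry*, 26:177–197, 2017.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Bochnak and W. Kucharz. Local algebraicity of analytic sets. *Journal für die reine und angewandte Mathematik*, 352:1–14, 1984.

[6] S. Burer, R. D. C. Monteiro, and Y. Zhang. Solving semidefinite programs via nonlinear programming, Part I: Transformations and derivatives. Technical Report TR99-17, Rice University, 1999.

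[7] A. Carbone and J. F. Fernando. Surjective Nash maps between semialgebraic sets. arXiv:2306.00401.

[8] J.-L. Colliot-Thélène, R. T. Hoobler, and B. Kahn. The Bloch–Ogus–Gabber theorem. In *Algebraic K-Theory*, Fields Institute Communications 16, pages 31–94, 1997.

[9] L. Ding and S. J. Wright. On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099.

[10] J. F. Fernando. On Nash images of Euclidean spaces. arXiv:1503.05706.

[11] J. F. Fernando and C. Ueno. On polynomial images of a closed ball. arXiv:2401.12579.

[12] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

[13] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[14] J. Nash. Real algebraic manifolds. *Annals of Mathematics*, 56:405–421, 1952.

[15] A. Shapiro. First and second order analysis of nonlinear semidefinite programs. *Mathematical Programming*, 77:301–320, 1997.

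[16] M. Shiota. Equivalence of differentiable functions, rational functions and polynomials. *Annales de l'Institut Fourier*, 32(4):167–204, 1982.

[17] R. Thom. L'équivalence d'une fonction différentiable et d'un polynôme. *Topology*, 3(suppl. 2):297–307, 1965.

[18] J.-C. Tougeron. Idéaux de fonctions différentiables I. *Annales de l'Institut Fourier*, 18(1):177–240, 1968.

[19] H. Whitney. Local properties of analytic varieties. In *Differential and Combinatorial Topology*, pages 205–244. Princeton University Press, 1965.
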